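# Sharp Conditions for Simultaneous Inference on Heterogeneous Treatment Effects in High-Dimensional Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, when Gaussian simultaneous inference on the $d$ coefficients of a conditional average treatment effect (CATE) is possible. The data are a weakly dependent panel of size $n=NT$, and the controls are partialled out by machine learning. First, we show that the simultaneous Gaussian approximation of Semenova, Goldman, Chernozhukov and Taddy survives the deletion of their sparsity assumption on the CATE, provided the Lasso penalty is enlarged. Second, under directional tail bounds and time-invariant second moments, we construct bands with asymptotically exact coverage and oracle width for $d\ge n^{1+\vartheta}$. Only the sparser of the CATE vector and the rows of the inverse covariance matrix must have effective sparsity below $c\sqrt{n/\log d}$. The other may have effective sparsity $o(n/\log^3d)$, and the first-stage product rate may be as large as $c\sqrt{\log d/n}$. Third, no estimator can achieve this if the small constant $c$ in either requirement is replaced by a large one. In particular, exact simultaneous inference remains possible in a range where a single coefficient cannot be estimated at the root-$n$ rate.

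*Keywords:* CATE, Orthogonal Learning, Debiased Lasso, Simultaneous Inference, Dynamic Panel Data, Minimax Lower Bound.

## 1. Introduction

A researcher who searches many characteristics for treatment effect heterogeneity needs a confidence statement that covers all of them at once. Such statements rely on the effect being simple and on confounding being removed accurately. This paper asks how simple and how accurately.

Consider first a cross-section with outcome $Y$, treatment $P$, controls $X$, and a dictionary $K(X)\in\mathbb R^d$:
$$Y=P\,K(X)'\beta_0+e_0(X)+U,\qquad \mathrm E[U\mid P,X]=0 .$$
The CATE is $K(X)'\beta_0$. Partialling out $X$ gives $\widetilde Y=V'\beta_0+U$, where $V=(P-\mathrm E[P\mid X])K(X)$. Let $Q=\mathrm EVV'$ and $\Omega=Q^{-1}$. Suppose $V$ and $\widetilde Y$ are learned at root mean square rates $\mathbf d$ and $\mathbf l$, and put $\varrho=\mathbf d^2+\mathbf d\mathbf l$.

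Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, study this problem in dynamic panels. Their Theorem 4.3 gives a Gaussian approximation to the largest $t$-statistic of a debiased Lasso computed from the residuals. It requires a bounded $\|\beta_0\|_1$ and rows of $\Omega$ whose sorted entries decay like $m^{-a}$ with $a>1$. In addition, the number $s$ of nonzero coefficients must be of smaller order than $n^{(1-1/a)/2}$.

We improve this theorem in three steps. Theorem 4.1 removes the restriction on $s$ under the remaining conditions of SGCT, so that $s=d$ is allowed. Theorem 4.2, our main result, introduces a new estimator and reaches the boundary of what is possible. Theorem 4.3 is the matching lower bound. The table summarizes the rate conditions, with $s_\Omega$ the largest number of nonzero entries in a row of $\Omega$. The theorems also cover approximate sparsity.

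| | Sparsity | First stage |
|---|---|---|
| SGCT | $s\ll n^{(1-1/a)/2}$ and $a>1$ | $\varrho\ll(n\log d\log n)^{-1/2}$ |
| Zhang and Cheng (2017), i.i.d. linear model | $\max(s,s_\Omega)\ll\sqrt n/\log^{3/2}d$ | no first stage |
| Theorem 4.2 | $\min(s,s_\Omega)\le c\sqrt{n/\log d}$ and $\max(s,s_\Omega)\ll n/\log^3d$ | $\varrho\le c\sqrt{\log d/n}$ |
| Impossible, by Theorem 4.3 | $\min(s,s_\Omega)\ge C\sqrt{n/\log d}$ | or $\varrho\ge C\sqrt{\log d/n}$ |

Two ideas drive Theorem 4.2. The regularization bias of a cross-fitted debiased estimator with pilots $\widehat b$ and $\widehat\Omega$ is $(\Omega-\widehat\Omega)Q(\widehat b-\beta_0)$. We refine both pilots until they solve their *population* normal equations to accuracy $\sqrt{\log d/n}$ in the sup-norm. The bias is then governed by the smaller of their two $\ell_1$ errors.

The second idea is that this bias need not vanish relative to a standard error. Our pilots keep its Euclidean norm bounded, so only a few coordinates are appreciably biased. Those coordinates are determined by a small part of the sample, and with high probability they do not attain the maximum. They can therefore carry a bias of $c\sqrt{\log d}$ standard errors without changing the limit law.

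The paper builds on the debiasing methods of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014), which Kock and Tang (2019) brought to dynamic panels. Simultaneous versions include Zhang and Cheng (2017), Dezeure et al. (2017) and Belloni et al. (2018). These make the remainder negligible in every coordinate. A larger remainder with a known bound can be added to the width of a band, but this yields conservative coverage and no limit law.

For a single coefficient and i.i.d. data, it is known that only the sparser of the two objects matters. See Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2022) for Gaussian designs. The closest work, Bradic et al. (2019), treats approximate sparsity and non-Gaussian designs. The threshold for one coefficient is $\sqrt n/\log d$ (Cai and Guo, 2017). To our knowledge, a Gaussian approximation for the maximum beyond that threshold is new even in the i.i.d. Gaussian linear model with unknown design covariance.

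Several devices are borrowed. Comparing a penalized estimator with its population version is familiar from Koltchinskii (2009). Reducing a residual on successive fresh batches resembles the golfing scheme of Gross (2011) and the boosting of Hébert-Johnson et al. (2018). Discarding a small set of coordinates is standard in extreme value arguments, as in Cai et al. (2013). The sparse part of our lower bound adapts the construction of Ren et al. (2015) and Cai and Guo (2017). Its first-stage part uses the structure-agnostic formulation of Balakrishnan et al. (2023); see Jin et al. (2025) for the partially linear model. That formulation uses only the error rates of the learners. With more information about them the product rate can be improved (Gu et al., 2026).

**Structure of the paper.** Section 2 describes the model, and Section 3 defines the estimators. Section 4 contains the theorems. Section 5 relates our conditions to those of SGCT, and Section 6 lists what remains open. The proofs are in the appendices.

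## 2. The Set Up

### Model

We observe $W_{it}=(Y_{it},P_{it},X_{it})$ for units $i\le N$ and periods $t\le T$. As in SGCT,
$$Y_{it}=D_{it}'\beta_0+e_0(X_{it})+\xi_i+U_{it},\qquad \mathrm E[U_{it}\mid P_{it},X_{it},\mathcal F_{it}]=0. \tag{2.1}$$
Here $D_{it}=D(X_{it},P_{it})\in\mathbb R^d$, the unit effects $\xi_i$ are fixed, and $\mathcal F_{it}$ is the history of unit $i$ before $t$. The controls may contain lagged outcomes and treatments. Throughout,
$$n=NT,\qquad L=\log d,\qquad \lambda=\sqrt{L/n}.$$

### Reduced Forms and Orthogonalized Equations

The conditional means of $D_{it}$ and $Y_{it}$ given $(X_{it},\mathcal F_{it})$ are assumed to be unit-specific functions $d_{i0}(X_{it})$ and $l_{i0}(X_{it})$. The residuals $V_{it}=D_{it}-d_{i0}(X_{it})$ and $\widetilde Y_{it}=Y_{it}-l_{i0}(X_{it})$ satisfy $\widetilde Y_{it}=V_{it}'\beta_0+U_{it}$. With $\bar{\mathrm E}=n^{-1}\sum_{i,t}\mathrm E$, define
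$$Q=\bar{\mathrm E}V_{it}V_{it}',\quad \Omega=Q^{-1},\quad \psi_{it}=\Omega V_{it}U_{it},\quad \Sigma=\bar{\mathrm E}\psi_{it}\psi_{it}',\quad \sigma_j^2=\Sigma_{jj}.$$
The rows of $\Omega$ are $\omega_j'$.

### Measures of Complexity

For $v\in\mathbb R^d$ let
$$\tau(v)=\sum_j\min(|v_j|,\lambda),\qquad \varepsilon(v)^2=\sum_j\min(|v_j|,\lambda)^2\le\lambda\tau(v).$$
These are the usual $\ell_1$ and $\ell_2$ rates for estimating $v$. Set $\tau_\beta=\tau(\beta_0)$ and $\tau_\Omega=\max_j\tau(\omega_j)$, and define $\varepsilon_\beta,\varepsilon_\Omega$ likewise.

An $s$-sparse vector has $\tau\le s\lambda$ and $\varepsilon^2\le s\lambda^2$. If the $m$-th largest entry in absolute value is at most $Cm^{-a}$, then $\varepsilon^2\lesssim\lambda^{2-1/a}$ for $a>1/2$, and $\tau\lesssim\lambda^{1-1/a}$ for $a>1$. The index that governs inference is
$$R=\min(\tau_\beta,\tau_\Omega)+\varrho/\lambda. \tag{2.2}$$

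### The Inferential Goal

Let $Z$ be centered Gaussian with covariance equal to the correlation matrix of $\Sigma$. Given estimators $(\widehat\beta,\widehat\sigma)$, put $\widehat{\mathsf t}_j=\sqrt n(\widehat\beta_j-\beta_{0j})/\widehat\sigma_j$.

**Definition 2.1 (Simultaneous Oracle Property).** The pair $(\widehat\beta,\widehat\sigma)$ has the simultaneous oracle property if
$$\sup_{x\ge0}\big|\mathrm P(\|\widehat{\mathsf t}\|_\infty\le x)-\mathrm P(\|Z\|_\infty\le x)\big|\to0,\qquad \max_j|\widehat\sigma_j/\sigma_j-1|=o_P(1/L).$$

This is the approximation over centered cubes that SGCT obtain. Let $\Phi$ be the standard normal distribution function, and let $z$ solve $(2\Phi(z)-1)^d=1-\alpha$. By Lemma B.2, the property implies
$$\mathrm P\big(\beta_{0j}\in[\widehat\beta_j\pm z\widehat\sigma_j/\sqrt n]\text{ for all }j\le d\big)\to1-\alpha .$$

## 3. Cross-Fitting, Estimation, and Inference

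**Notation.** For a matrix, $\|A\|_\infty$ is the largest absolute entry, $\|A\|_{\nu,\infty}$ is the largest $\ell_\nu$ norm of a row, and $\|A\|_{\rm op}$ is the operator norm. For a random variable, $\|\zeta\|_{P,r}=(\mathrm E|\zeta|^r)^{1/r}$.

For a set $\mathcal T$ of periods, $\mathbb E_{\mathcal T}$ averages over the $n_{\mathcal T}=N|\mathcal T|$ observations in these periods, and $\mathbb E_n$ averages over all observations. The expectation of $\mathbb E_{\mathcal T}$, with fitted objects held fixed, is $\bar{\mathrm E}_{\mathcal T}$. Given fitted reduced forms, put
$$\widehat V_{it}=D_{it}-\widehat d_i(X_{it}),\quad \widehat Y_{it}=Y_{it}-\widehat l_i(X_{it}),\quad \widehat Q_{\mathcal T}=\mathbb E_{\mathcal T}\widehat V\widehat V',\quad \widehat\mu_{\mathcal T}=\mathbb E_{\mathcal T}\widehat V\widehat Y .$$
A program with an empty feasible set returns zero.

### 3.1. Enlarging the Penalty

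The first estimator uses the neighbors-left-out residuals of SGCT. Divide the periods into a fixed number, at least four, of consecutive blocks of nearly equal length. The residuals in a block use reduced forms fitted without that block and its neighbors. Let $\widehat Q$ and $\widehat\mu$ be the resulting full-sample moments.

**Definition 3.1 (Over-Penalized Debiased Orthogonal Lasso).** With $\lambda_\beta=\lambda L\sqrt{\log n}$, let
$$\widehat b\in\arg\min_b\ \tfrac12b'\widehat Qb-\widehat\mu'b+\lambda_\beta\|b\|_1,\qquad \widehat\omega_j\in\arg\min\{\|x\|_1:\|\widehat Qx-e_j\|_\infty\le C_1\lambda\}.$$
Let $\widehat\Omega$ have rows $\widehat\omega_j'$, and set
$$\widehat\psi_{it}=\widehat\Omega\widehat V_{it}(\widehat Y_{it}-\widehat V_{it}'\widehat b),\qquad \widehat\beta=\widehat b+\mathbb E_n\widehat\psi,\qquad \widehat\sigma_j^2=\mathbb E_n\widehat\psi_j^2 .$$

The matrix $\widehat\Omega$ is the estimator of Cai et al. (2011) before symmetrization. Apart from this, $\widehat\beta$ differs from the estimator of SGCT only in its penalty.

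### 3.2. Refining the Pilots

Fix $\phi\in(0,1/4]$. Let $\mathcal M_1$ and $\mathcal M_2$ be the first and second halves of the periods. The training window $\mathcal W_1$ for $\mathcal M_1$ consists of the last $\lfloor\phi T\rfloor$ periods. The window $\mathcal W_2$ for $\mathcal M_2$ consists of the first $\lfloor\phi T\rfloor$ periods.

Let $\bar m=\lceil C_4\log n\rceil$. Inside each window choose intervals $\mathcal A,\mathcal B,\mathcal C_0$ of length at least $\phi T/8$, and intervals $\mathcal C_1,\dots,\mathcal C_{\bar m}$ of length at least $\phi T/(8\bar m)$. Any two of these intervals are at least $\phi T/(8\bar m)$ periods apart. The reduced forms are fitted on $\mathcal A$ and used on the other intervals and on the corresponding half $\mathcal M_k$.

The following algorithm is run twice in each window. For the target $\Theta_0=\beta_0'$ take $H_{\mathcal T}=\widehat\mu_{\mathcal T}'$. For the target $\Theta_0=\Omega$ take $H_{\mathcal T}=I_d$. Define
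$$\Psi(A)=\|A\|_{2,\infty}^2+\lambda\min(\|A\|_{1,\infty},1),\qquad \|A\|_*=\|A\|_{2,\infty}+L^{-2}\|A\|_{\rm op}.$$

**Algorithm 1 (Refined Pilot).**

1. For each row $h'$ of $H_{\mathcal B}$, minimize $\frac12x'\widehat Q_{\mathcal B}x-h'x+C_1\lambda\|x\|_1$. The solutions form the rows of $\Theta^{\rm L}$.
2. Let $\widetilde\Theta$ minimize $\Psi(\Theta-\Theta^{\rm L})$ subject to $\|\Theta\|_{\rm op}\le C_2$ and $\|H_{\mathcal B}-\Theta\widehat Q_{\mathcal B}\|_\infty\le C_1\lambda$.
3. Let $G_1$ minimize $\|G\|_*$ subject to $\|G-(H_{\mathcal C_0}-\widetilde\Theta\widehat Q_{\mathcal C_0})\|_\infty\le C_3\lambda$.
4. For $m=1,\dots,\bar m$, let $G_{m+1}$ minimize $\|G\|_*$ subject to $\|G-G_m(I-\eta\widehat Q_{\mathcal C_m})\|_\infty\le\lambda/m^2$.
5. Return $\widehat\Theta=\widetilde\Theta+\eta\sum_{m=1}^{\bar m}G_m$.

Steps 3–5 apply a denoised version of the series $Q^{-1}=\eta\sum_{m\ge0}(I-\eta Q)^m$ to the residual of the normal equations. If that residual is already small, they leave the pilot unchanged. No sparsity level enters the algorithm.

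**Definition 3.2 (Refined Debiased Orthogonal Lasso).** Let $\widehat b_k'$ and $\widehat\Omega_k$ be the outputs from window $\mathcal W_k$. For $t\in\mathcal M_k$ put $\widehat\psi_{it}=\widehat\Omega_k\widehat V_{it}(\widehat Y_{it}-\widehat V_{it}'\widehat b_k)$. With $w_k=|\mathcal M_k|/T$, set
$$\widehat\beta=w_1\widehat b_1+w_2\widehat b_2+\mathbb E_n\widehat\psi,\qquad \widehat\sigma_j^2=\mathbb E_n\widehat\psi_j^2 .$$

## 4. Theoretical Results

### 4.1. Assumptions

The law of the data may change with $n$, while $c$ and $C$ are positive constants. The tuning constants $C_1,\dots,C_4$ are taken large enough, in this order, and $\eta>0$ small enough. The requirements on them depend only on the constants below and on the splitting scheme.

**Assumption 4.1 (Sampling and Growth).** Units are independent. Each sequence $(W_{it})_t$ has beta-mixing coefficients at most $\gamma(q)=Ce^{-cq}$. Moreover $T/\log n\to\infty$, $d\ge n^c$, and $L^9\le n^{1-c}$.

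**Assumption 4.2 (Identification and Shocks).** The eigenvalues of $Q$ lie in $[c,C]$. Also $c\le\mathrm E[U_{it}^2\mid V_{it}]\le C$, and $\|U_{it}\|_{P,r}\le C\sqrt r$ for all $r\ge1$.

The next condition has a coordinatewise version, $\nu=1$, and a directional version, $\nu=2$.

**Assumption 4.3($\nu$) (Tails and First Stage).** We have $\|\beta_0\|_\nu+\|\Omega\|_{\nu,\infty}\le C$. With probability tending to one, each pair of fitted reduced forms lies in a nonrandom set. For every member $(d_i,l_i)_i$ of this set, the errors $\Delta_{it}=d_{i0}(X_{it})-d_i(X_{it})$ and $\delta_{it}=l_{i0}(X_{it})-l_i(X_{it})$ satisfy
$$\|u'V_{it}\|_{P,r}+\|u'\Delta_{it}\|_{P,r}+\|\delta_{it}\|_{P,r}\le Cr,\qquad \bar{\mathrm E}(u'\Delta_{it})^2\le\mathbf d^2,\qquad \bar{\mathrm E}\delta_{it}^2\le\mathbf l^2$$
for all $r\ge1$ and $\|u\|_\nu\le1$. Finally, $\mathbf d+\mathbf l=o(L^{-3/2})$. As before, $\varrho=\mathbf d^2+\mathbf d\mathbf l$.

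### 4.2. Simultaneous Inference without Sparsity of the CATE

**Theorem 4.1.** *Suppose Assumptions 4.1, 4.2 and 4.3(1) hold, $\tau_\Omega L^2\sqrt{\log n}\to0$, and $\varrho\sqrt{nL}\to0$. Then the estimator of Definition 3.1 has the simultaneous oracle property. Moreover,*
$$\sup_{A\text{ rectangle}}|\mathrm P(\widehat{\mathsf t}\in A)-\mathrm P(Z\in A)|\to0. \tag{4.1}$$

The only restriction on $\beta_0$ is the $\ell_1$ bound, which SGCT also impose. Section 5 shows that, for $d\ge n^c$, the other hypotheses follow from theirs.

### 4.3. Simultaneous Inference up to the Sharp Threshold

**Assumption 4.4 (Homogeneity in Time and Consistency).** For every $t$, $N^{-1}\sum_i\mathrm EV_{it}V_{it}'=Q$. Also $T/\log^2n\to\infty$ and $\varepsilon_\beta+\varepsilon_\Omega=o(1/L)$.

Second moments may differ across units. The last requirement holds for sparsity $o(n/L^3)$. When $L=n^{o(1)}$ it also holds for any decay exponent $a>1/2$. The $\ell_1$ norms of $\beta_0$ and of the rows of $\Omega$ may diverge.

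**Theorem 4.2 (Main Result).** *Suppose Assumptions 4.1, 4.2, 4.3(2) and 4.4 hold. Consider the estimator of Definition 3.2, and let $R$ be as in (2.2).*

*(a) Let $d\ge n^{1+\vartheta}$ for a fixed $\vartheta>0$, and let $\phi$ be a sufficiently small constant. There is a constant $c_*>0$ such that the simultaneous oracle property holds whenever $R\le c_*$.*

*(b) If $R=o(L^{-1/2})$, then $\max_j\sup_x|\mathrm P(\widehat{\mathsf t}_j\le x)-\Phi(x)|\to0$.*

*(c) If $R=o(L^{-1})$, then the simultaneous oracle property and (4.1) hold.*

*Parts (b) and (c) hold for every $\phi\in(0,1/4]$ and need only $d\ge n^c$.*

Under the decay condition of SGCT we have $\tau_\Omega\to0$. Part (a) then allows $s=o(n/\log^3d)$ with only $\|\beta_0\|_2$ bounded. If instead $s\le c\sqrt{n/\log d}$, their decay condition can be dropped in favor of $\varepsilon_\Omega=o(1/L)$. The same estimator covers both cases.

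### 4.4. Lower Bound

Let $4\lambda\le\bar\tau\le L$ and $\mathbf d+\mathbf l=o(L^{-3/2})$. Let $\mathcal P$ be the class of laws in model (2.1) with the following properties:

- The observations are i.i.d. over $(i,t)$.
- Assumptions 4.2 and 4.3(2) hold for the fixed fits $\widehat d=0$ and $\widehat l=0$, with a sufficiently small $c$ and a sufficiently large $C$.
- The vector $\beta_0$ and every row of $\Omega$ have at most $\bar\tau/\lambda$ nonzero entries.

On this class $R\le\bar R:=\bar\tau+\varrho/\lambda$. Also $\varepsilon_\beta^2+\varepsilon_\Omega^2\le2L\lambda=o(L^{-2})$ when $L^9\le n$. Thus Theorem 4.2 applies uniformly over $\mathcal P$ under its conditions on $(N,T,d)$.

**Theorem 4.3 (Sharpness).** *Let $d\ge n^{1+\vartheta}$ and $L^9\le n$. There are constants $c_\vartheta,C_\vartheta>0$ for which the following hold.*

*(a) If $\bar R\ge C_\vartheta$, no estimator has the simultaneous oracle property uniformly over $\mathcal P$.*

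*(b) If $\bar R\sqrt L\not\to0$, no estimator has $\sqrt n(\widehat\beta_1-\beta_{01})/\sigma_1\Rightarrow N(0,1)$ uniformly over $\mathcal P$. If $\bar R\sqrt L\to\infty$, none is uniformly root-$n$ consistent for $\beta_{01}$.*

*(c) There is $P_0\in\mathcal P$ such that every interval for $\beta_{01}$ with uniform asymptotic coverage $1-\alpha$ has length at least $c_\vartheta\bar R\lambda$ with $P_0$-probability at least $1-2\alpha-o(1)$.*

The threshold is therefore $R\asymp1$ for simultaneous inference and $R\asymp L^{-1/2}$ for one coefficient. Since the classes increase with $\bar\tau$, the impossibility statements persist for $\bar\tau>L$.

## 5. Verification of Assumptions

**Remark 5.1 (The Conditions of SGCT).** Let $d\ge n^c$. Take the hypotheses of Theorem 4.3 of SGCT, including its additional rate condition for feasible bands. They imply those of Theorem 4.1, as follows.

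- Their Assumptions 4.1–4.3 give our sampling, eigenvalue and tail conditions, and their Assumption 4.4(a) bounds $\|\beta_0\|_1$.
- Their Assumption 4.6 gives $\|\Omega\|_{1,\infty}\le C$ and $\tau_\Omega\lesssim\lambda^{1-1/a}$.
- Their Assumption 4.8 gives $L^9\le n^{1-c}$ and $\varrho\sqrt{nL}\to0$. Hence $\mathbf d=o(n^{-1/4})=o(L^{-2})$.
- Their condition for feasible bands gives $\lambda^{1-1/a}+\mathbf l=o(L^{-2}/\log n)$.

They also assume that the first-stage errors at the sample points are uniformly $o(1)$ with probability tending to one. Truncating each error coordinate to $[-1,1]$ then leaves the estimator unchanged with probability tending to one, and yields our moment bounds. None of their restrictions on $s$ is used.

**Remark 5.2 (Base Treatment Structure).** Let $D_{it}=P_{it}K(X_{it})$ and $p_{i0}(X_{it})=\mathrm E[P_{it}\mid X_{it},\mathcal F_{it}]$. Then $V=K(P-p_0)$ and $\Delta=K(p_0-p)$, where $p$ is the fitted function. Suppose $P-p_0$, $p_0-p$ and $\delta$ have bounded sub-Gaussian norms. If $K$ has bounded entries, the moment bounds hold for $\nu=1$, and $\mathbf d$ is of the order of the root mean square error of $p$. If $K$ is a sub-Gaussian vector, they hold for $\nu=2$. Hölder's inequality then permits $\mathbf d$ of the order of $(\bar{\mathrm E}|p-p_0|^r)^{1/r}$, for any fixed $r>2$.

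**Remark 5.3 (Linear Regression).** The i.i.d. linear model with a centered design is the case $N=1$ with known reduced forms, so that $\varrho=0$.

## 6. Extensions

We leave several questions open. The constants $c_*$ and $C_\vartheta$ do not match, and our tuning constants are theoretical. Theorem 4.2 uses directional moment bounds, time-invariant second moments and $T\gg\log^2n$, which neither Theorem 4.1 nor SGCT require. Its part (a) concerns the band for all $d$ coefficients and does not justify narrower bands for small subsets. Finally, we take the first-stage rates as given, so unit effects must still be handled by the first-stage learner.

## Appendix A. Tools: Coupling and Tail Bounds

Constants may change from line to line. We abbreviate "with probability tending to one" by "wp $\to1$". Note that $\log n\lesssim L$. Fix $q=\lceil C\log n\rceil$ with $n\gamma(q)\le1/n$.

We use the coupling of Berbee (1979), in the panel form given in Appendix A of SGCT. Take time intervals that are at least $q$ periods apart. The corresponding data blocks, over all units and intervals, coincide with mutually independent copies except on an event of probability at most $n\gamma(q)\le1/n$.

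Any statement that involves only one evaluation block and its training intervals may therefore be proved as if these were independent. Conditionally on the intervals used at earlier steps, the fitted objects are then nonrandom and the current interval has its original law. We use this reduction throughout Appendix C.

**Lemma A.1 (Maxima of Sums).** *Let Assumption 4.1 hold, and let $\mathcal T$ be an interval. Let $f_{jit}$, $j\le Cd^2$, be nonrandom functions of $W_{it}$ with $\|f_{jit}\|_{P,r}\le Cr^g$ for all $r\ge1$ and a fixed $g>0$. Put $v^2=\max_jn_{\mathcal T}^{-1}\sum_{i,t\in\mathcal T}\|f_{jit}\|_{P,5/2}^2$. With probability at least $1-C/n$,*
$$\max_j|\mathbb E_{\mathcal T}f_j-\bar{\mathrm E}_{\mathcal T}f_j|\le C\big(v\sqrt{L/n_{\mathcal T}}+L^{g+2}/n_{\mathcal T}\big).$$

*Proof.* Apply Markov's inequality with $r$ a large multiple of $L$. With probability at least $1-1/n$, all $|f_{jit}|$ are at most $CL^g$. Truncation at this level changes the means by $O(1/n)$, by the Cauchy–Schwarz inequality.

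Cut $\mathcal T$ into blocks of length $q$, the last possibly shorter. Couple the odd blocks with independent copies, and do the same for the even blocks. Each centered block sum is at most $CqL^g$ in absolute value. By the inequality of Davydov (1968),
$$|\mathrm{Cov}(f_{jit},f_{ji,t+h})|\le C\gamma(h)^{1/5}\|f_{jit}\|_{P,5/2}\|f_{ji,t+h}\|_{P,5/2},$$
and the same bound holds after truncation. Hence the variances of the block sums add up to at most $Cn_{\mathcal T}v^2$. Bernstein's inequality and a union bound finish the proof. ∎

Suppose $n_{\mathcal T}\gtrsim n$. Since $L^9=o(n)$, the bound is $Cv\lambda+o(\lambda/L)$ for $g\le2$, and it is $o(L^{-2})$ for $g\le4$.

## Appendix B. Tools: Gaussian Approximation

We quote three results. In each, the coordinate variances of the Gaussian vectors are bounded away from zero.

**(G1)** Let $X_1,\dots,X_m\in\mathbb R^d$ be independent and centered, with $\mathrm E\exp(|X_{lj}|/B)\le2$ and $m^{-1}\sum_l\mathrm EX_{lj}^4\le CB^2$ for some $B\ge1$. Then $m^{-1/2}\sum_lX_l$ and the centered Gaussian vector with the same covariance differ on rectangles by at most $C(B^2\log^5(dm)/m)^{1/4}$ (Chernozhukov et al., 2022, Section 2).

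**(G2)** Centered Gaussian laws with covariances $\Sigma_1,\Sigma_2$ differ on rectangles by at most $CL\|\Sigma_1-\Sigma_2\|_\infty^{1/2}$ (ibid., Proposition 2.1).

**(G3)** Moving every face of a rectangle by at most $x$ changes its Gaussian probability by at most $Cx\sqrt L$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).

For an interval $\mathcal T$ let $S_j(\mathcal T)=n^{-1/2}\sum_{i,t\in\mathcal T}\psi_{itj}/\sigma_j$. Write $S$ when $\mathcal T$ contains all periods. Assumption 4.2 gives $c\Omega\preceq\Sigma\preceq C\Omega$, so $\sigma_j\asymp1$. For each unit, $\psi_{it}$ is a martingale difference sequence, and $\|\psi_{itj}\|_{P,r}\le Cr^{3/2}$.

**Lemma B.1 (Oracle Score).** *Let Assumptions 4.1, 4.2 and 4.3($\nu$) hold, and suppose $\min_j\mathrm{Var}\,S_j(\mathcal T)\ge1/2$. Then the law of $S(\mathcal T)$ differs from $N(0,\mathrm{Var}\,S(\mathcal T))$ by $o(1)$, uniformly over rectangles.*

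*Proof.* Cut $\mathcal T$ into alternating long and short blocks, starting with a long one. Their lengths are $\bar q=\lceil qL^2\log n\rceil$ and $q$, and the last block may be incomplete. By Lemma A.1, the short blocks contribute
$$O_P\big(\sqrt{Lq/\bar q}+L^{7/2}/\sqrt n\big)=o_P(L^{-1/2})$$
to $S(\mathcal T)$ in the sup-norm. By martingale orthogonality they contribute $O(q/\bar q)=o(L^{-2})$ to each covariance. In view of (G2) and (G3), they can be dropped.

Couple the long blocks with independent copies. With $q'=\min(\bar q,|\mathcal T|)$, there are at most $m=\lceil2n/q'\rceil$ of them over all units. Let $X_l$ be $\sqrt{m/n}$ times the $l$-th block sum of $(\psi_{itj}/\sigma_j)_j$, padding with zeros to reach $m$ terms.

Martingale differences satisfy $\|\sum\zeta_t\|_{P,r}^2\le(r-1)\sum\|\zeta_t\|_{P,r}^2$ for $r\ge2$ (Rio, 2009). Hence $\|X_{lj}\|_{P,r}\le Cr^2$ and $\mathrm P(|X_{lj}|>x)\le Ce^{-c\sqrt x}$. Truncate $X_{lj}$ at a large multiple of $L^2$ and recenter. This changes the covariances by $O(1/n)$, and changes the normalized sum by $O(1/n)$ wp $\to1$. The new variables have bounded fourth moments and tails at most $Ce^{-cx/L}$. So (G1) applies with $B=CL$, and its error is at most $C(L^9\log^2n/n)^{1/4}\to0$. ∎

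**Lemma B.2 (Gaussian Maximum).** *Under Assumption 4.2, as $d\to\infty$, we have $\|Z\|_\infty/\sqrt{2L}\to_P1$ and $\sup_{x\ge0}|\mathrm P(\|Z\|_\infty\le x)-(2\Phi(x)-1)^d|\to0$.*

*Proof.* The correlation matrix of $\Sigma$ has eigenvalues in $[c,C]$. Its off-diagonal entries are therefore bounded away from $\pm1$, and its rows have bounded Euclidean norms. Under these two conditions, Lemma 6 of Cai et al. (2014) states that
$$\mathrm P(\|Z\|_\infty^2-2L+\log L\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).$$
The same limit holds for independent coordinates. It is continuous, so both claims follow. ∎

Write $\mathsf t_j=\sqrt n(\widehat\beta_j-\beta_{0j})/\sigma_j$.

**Corollary B.3.** *Let Assumptions 4.1, 4.2 and 4.3($\nu$) hold, and suppose $\max_j\mathbb E_n(\widehat\psi_j-\psi_j)^2=o_P(L^{-2})$. If $\|\mathsf t\|_\infty=\|S\|_\infty+o_P(L^{-1/2})$, the simultaneous oracle property holds. If $\|\mathsf t-S\|_\infty=o_P(L^{-1/2})$, then (4.1) also holds. If $\|\mathsf t-S\|_\infty=o_P(1)$, the conclusion of Theorem 4.2(b) holds.*

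*Proof.* Lemma A.1 gives $\max_j|\mathbb E_n\psi_j^2-\sigma_j^2|=o_P(L^{-2})$. By the triangle inequality, $\max_j|\widehat\sigma_j/\sigma_j-1|=o_P(1/L)$. In each case $\|\mathsf t\|_\infty=O_P(\sqrt L)$, so $\|\widehat{\mathsf t}-\mathsf t\|_\infty=o_P(L^{-1/2})$. Apply Lemma B.1, together with (G3) for the first two claims and the continuity of $\Phi$ for the last. ∎

## Appendix C. Proofs for Section 4

### C.1. The Effect of the First Stage

**Lemma C.1.** *Let Assumptions 4.1, 4.2 and 4.3($\nu$) hold. Let $\mathcal T$ be an interval with $n_{\mathcal T}\gtrsim n$, and put $Q_{\mathcal T}=\bar{\mathrm E}_{\mathcal T}VV'$. Fix reduced forms in the set of Assumption 4.3, and fix nonrandom $b,M$ with $\|b\|_\nu+\|M\|_{\nu,\infty}\le C$. Put $h=b-\beta_0$ and $\chi=\bar{\mathrm E}_{\mathcal T}\Delta(\delta-\Delta'b)$. Then $|u'\chi|\lesssim\varrho\|u\|_\nu$ for all $u$, and the following hold with probability at least $1-C/n$.*

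*(a) $\|M(\widehat Q_{\mathcal T}-Q_{\mathcal T})\|_\infty+\|\widehat\mu_{\mathcal T}-\widehat Q_{\mathcal T}b+Q_{\mathcal T}h\|_\infty\lesssim\lambda+\varrho$.*

*(b) Suppose $e=\|h\|_2+\|M-\Omega\|_{2,\infty}$ is $o(L^{-3/2})$ if $\nu=1$, or $o(1/L)$ if $\nu=2$. Then $\psi^\circ=M\widehat V(\widehat Y-\widehat V'b)$ satisfies*
$$\|\mathbb E_{\mathcal T}(\psi^\circ-\psi)+MQ_{\mathcal T}h-M\chi\|_\infty=o(\lambda/L),\qquad \max_j\mathbb E_{\mathcal T}(\psi_j^\circ-\psi_j)^2=o(L^{-2}).$$

*Proof.* We have $\widehat V=V+\Delta$ and $\widehat Y-\widehat V'b=U+\delta-\Delta'b-V'h$. Both $V$ and $U$ are orthogonal to functions of $X$, and to each other. Hence
$$\bar{\mathrm E}_{\mathcal T}\widehat V\widehat V'=Q_{\mathcal T}+\bar{\mathrm E}_{\mathcal T}\Delta\Delta',\qquad \bar{\mathrm E}_{\mathcal T}\widehat V(\widehat Y-\widehat V'b)=-Q_{\mathcal T}h+\chi. \tag{C.1}$$
The Cauchy–Schwarz inequality gives the bound on $\chi$ and shows that $\|M\bar{\mathrm E}_{\mathcal T}\Delta\Delta'\|_\infty\lesssim\mathbf d^2$. Lemma A.1 with $g=2$ proves (a).

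For (b), let $m_j'$ be row $j$ of $M$. Then
$$\psi^\circ_j-\psi_j=(m_j'\widehat V)(\delta-\Delta'b-V'h)+\big(m_j'\Delta+(m_j-\omega_j)'V\big)U .$$
This is a sum of five products $AB$, where $A$ is one of $\delta$, $\Delta'b$, $m_j'\Delta$, $V'h$ and $(m_j-\omega_j)'V$. All factors have $\|\cdot\|_{P,r}\le Cr$. Hölder's inequality gives
$$\mathrm E|AB|^{5/2}\le(\mathrm EA^2)^{5/6}(\mathrm E|A|^5|B|^{15})^{1/6},$$
so $\|AB\|_{P,5/2}^2\lesssim(\mathrm EA^2)^{2/3}$. By Jensen's inequality, the first three products contribute $O((\mathbf d+\mathbf l)^{2/3})$ to $v$ in Lemma A.1. Since $Q_{\mathcal T}\preceq CQ$, the last two contribute $O(e^{2/3})$. For $\nu=2$ they contribute only $O(e)$, because then $\|A\|_{P,5}\lesssim e$. Thus $v=o(1/L)$ in both cases.

Lemma A.1 with $g=2$ and (C.1) give the first claim. For the second, the mean is at most $v^2$, and Lemma A.1 with $g=4$ bounds the deviation. ∎

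### C.2. Proof of Theorem 4.1

Apply Lemma C.1(a) in each block with $M=I$ and $b=0$, and average over blocks. Since $\varrho=o(\lambda)$, wp $\to1$,
$$\|\widehat Q-Q\|_\infty+\|\widehat\mu-Q\beta_0\|_\infty\lesssim\lambda. \tag{C.2}$$
We work on this event.

**Step 1 (The inverse).** For $C_1$ large, $\omega_j$ is feasible, so $\|\widehat\omega_j\|_1\le\|\omega_j\|_1\le C$. Put $v=\widehat\omega_j-\omega_j$. Feasibility and (C.2) give $\|Qv\|_\infty\lesssim\lambda$, whence $\|v\|_\infty\le\|\Omega\|_{1,\infty}\|Qv\|_\infty\lesssim\lambda$. Also
$$0\ge\|\omega_j+v\|_1-\|\omega_j\|_1\ge\|v\|_1-2\sum_l\min(|\omega_{jl}|,|v_l|).$$
Therefore $\|\widehat\Omega-\Omega\|_{1,\infty}\lesssim\tau_\Omega$.

**Step 2 (The Lasso is close to a nonrandom vector).** Let $b^\circ$ minimize $\frac12(b-\beta_0)'Q(b-\beta_0)+\lambda_\beta\|b\|_1$. Then $\|b^\circ\|_1\le\|\beta_0\|_1$. Since $\|\widehat\mu-\widehat Q\beta_0\|_\infty\le\lambda_\beta/2$, comparison of the sample objective at $\widehat b$ and at $\beta_0$ gives $\|\widehat b\|_1\le3\|\beta_0\|_1$. The first-order conditions and (C.2) give
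$$Q(\beta_0-b^\circ)=\lambda_\beta z^\circ,\qquad Q(\beta_0-\widehat b)=\lambda_\beta\widehat z+w,\qquad \|w\|_\infty\lesssim\lambda,$$
where $z^\circ$ and $\widehat z$ are subgradients of the $\ell_1$ norm at $b^\circ$ and $\widehat b$.

Let $x$ be either vector. Multiplying its equation by $(\beta_0-x)'$ shows that $\|x-\beta_0\|_2^2\lesssim\lambda_\beta$. On the support of $x$, the entries of $Q(\beta_0-x)$ are at least $\lambda_\beta/2$ in absolute value. So $x$ has $O(1/\lambda_\beta)$ nonzero entries.

Now put $v=\widehat b-b^\circ$. Monotonicity of subgradients gives $v'Qv=\lambda_\beta v'(z^\circ-\widehat z)-v'w\le C\lambda\|v\|_1$. Sparsity gives $\|v\|_1^2\lesssim v'Qv/\lambda_\beta$. Hence
$$\|\widehat b-b^\circ\|_1\lesssim\lambda/\lambda_\beta=o(1/L).$$

**Step 3 (Linearization).** Let $\psi^\circ=\Omega\widehat V(\widehat Y-\widehat V'b^\circ)$. Then
$$\widehat\beta-\beta_0=(\widehat\Omega-\Omega)(\widehat\mu-\widehat Q\widehat b)+(I-\Omega\widehat Q)(\widehat b-b^\circ)+\big(b^\circ-\beta_0+\mathbb E_n\psi^\circ\big).$$
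In the sup-norm the first two terms are $O(\tau_\Omega\lambda_\beta)$ and $O(\lambda^2/\lambda_\beta)$. Both are $o(\lambda/L)$.

Since $\lambda_\beta L^3\to0$, Lemma C.1(b) applies in each block with $(b,M)=(b^\circ,\Omega)$. The matrices $Q_{\mathcal T}$ of the blocks average to $Q$, so $b^\circ-\beta_0$ cancels. The third term is thus $\mathbb E_n\psi+O_P(\varrho)+o_P(\lambda/L)$. Because $\lambda/L=(nL)^{-1/2}$, we obtain $\|\mathsf t-S\|_\infty=o_P(L^{-1/2})$.

**Step 4 (Studentization).** By Lemma A.1, $\max_j\mathbb E_n\widehat V_j^4+\mathbb E_n\widehat Y^4\lesssim1$ wp $\to1$. The Minkowski and Cauchy–Schwarz inequalities then give
$$\max_j\big(\mathbb E_n(\widehat\psi_j-\psi^\circ_j)^2\big)^{1/2}\lesssim\|\widehat\Omega-\Omega\|_{1,\infty}+\|\widehat b-b^\circ\|_1=o(1/L).$$
Combine this with Lemma C.1(b) and apply Corollary B.3. ∎

### C.3. Properties of the Refined Pilots

In this subsection the assumptions of Theorem 4.2 hold and $\varrho\le\lambda$. Constants may depend on $\phi$ and on the tuning constants. By Assumption 4.4, $Q_{\mathcal T}=Q$ for all $\mathcal T$, and the training intervals are at least $q$ periods apart for large $n$. Write $|v|_{\mathcal B}^2=v'\widehat Q_{\mathcal B}v$.

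**Lemma C.2 (Curvature).** *Wp $\to1$, $|v|_{\mathcal B}^2\ge c\|v\|_2^2-CL\lambda^2\|v\|_1^2$ for all $v$.*

*Proof.* Let $\underline c$ be a constant lower bound for the eigenvalues of $Q$. Couple the odd and the even blocks of length $q$ in $\mathcal B$, as in Lemma A.1. For a unit vector $u$, (C.1) gives $\mathrm E|u|^2_{\mathcal B}\ge\underline c$. The block sums $\zeta_l$ of $(u'\widehat V)^2$ are nonnegative, and $\sum_l\mathrm E\zeta_l^2\lesssim qn$. Independent nonnegative variables obey
$$\mathrm P\Big(\sum_l(\zeta_l-\mathrm E\zeta_l)\le-x\Big)\le\exp\Big(-x^2\Big/2\sum_l\mathrm E\zeta_l^2\Big)$$
(Maurer, 2003). So on the coupling event, which does not depend on $u$, we have $|u|_{\mathcal B}^2\ge\underline c/2$ except with probability $2e^{-cn/q}$.

Let $\bar s=\lfloor c'n/L^2\rfloor$. On each support of size $\bar s$ take a net of the unit sphere with mesh $c''/\bar s$. The nets have at most $e^{C\bar sL}$ points in total. For small $c'$ the bound holds at all these points wp $\to1$. Since $\|\widehat Q_{\mathcal B}\|_\infty\le C$ wp $\to1$, each principal submatrix of size $\bar s$ has norm at most $C\bar s$. For small $c''$ it follows that $A=\widehat Q_{\mathcal B}-(\underline c/4)I$ satisfies $u'Au\ge0$ for all $\bar s$-sparse $u$.

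We finish with Maurey's argument, as in Oliveira (2016). Given $v\ne0$, draw $j_1,\dots,j_{\bar s}$ independently with probabilities $|v_j|/\|v\|_1$, and let $u=\sum_l\mathrm{sign}(v_{j_l})e_{j_l}$. Then
$$0\le\mathrm E\,u'Au\le\bar s(\bar s-1)\,v'Av/\|v\|_1^2+C\bar s .$$
Since $1/(\bar s-1)\lesssim L\lambda^2$, the claim follows. ∎

**Lemma C.3 (Pilots).** *Let $\bar\varepsilon=\varepsilon_\beta+\varepsilon_\Omega+\sqrt\lambda+L^{-2}$, which is $o(1/L)$. For either target, let $\tau$ denote the corresponding one of $\tau_\beta,\tau_\Omega$. There is a constant $c_0>0$ such that, wp $\to1$:*

*(i) $\|\widehat\Theta-\Theta_0\|_*\lesssim\bar\varepsilon$;*

*(ii) $\|(\widehat\Theta-\Theta_0)Q\|_\infty\lesssim\lambda$;*

*(iii) $\|\widehat\Theta-\Theta_0\|_{1,\infty}\lesssim\tau$ if $\tau\le c_0$.*

*Proof.* **Step 1 (Lasso).** By Lemma C.1(a), $\|H_{\mathcal B}-\Theta_0\widehat Q_{\mathcal B}\|_\infty\le C_1\lambda/2$ for large $C_1$. Let $x$ be a row of $\Theta_0$, let $\widehat x$ be the corresponding row of $\Theta^{\rm L}$, and put $\varepsilon=\varepsilon(x)$. Let $\bar x$ keep only the entries of $x$ in $I=\{j:|x_j|>\lambda\}$. Then
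$$|I|\le\varepsilon^2/\lambda^2,\qquad \|x-\bar x\|_2\le\varepsilon,\qquad \|x-\bar x\|_1\le\tau(x).$$
Apply Lemma A.1 to $(u'\widehat V)^2$, where $u$ is the normalized vector $x-\bar x$. This gives $|x-\bar x|_{\mathcal B}\lesssim\varepsilon$ for all rows at once.

Put $v=\widehat x-\bar x$. Comparing the objective at $\widehat x$ and at $\bar x$ gives
$$\tfrac12|\widehat x-x|_{\mathcal B}^2+\tfrac12C_1\lambda\|v\|_1\le\tfrac12|\bar x-x|_{\mathcal B}^2+2C_1\lambda\|v_I\|_1 .$$
Hence $|v|_{\mathcal B}^2+\lambda\|v\|_1\lesssim\varepsilon^2+\varepsilon\|v\|_2$. Lemma C.2 now yields
$$\|v\|_2^2\lesssim\varepsilon^2+\varepsilon\|v\|_2+L\varepsilon^2(\varepsilon^2+\|v\|_2^2).$$
Since $L\varepsilon^2\to0$, we get $\|v\|_2\lesssim\varepsilon$ and $\|v\|_1\lesssim\varepsilon^2/\lambda\le\tau(x)$. Thus $\|\widehat x-x\|_2\lesssim\varepsilon(x)$ and $\|\widehat x-x\|_1\lesssim\tau(x)$ for every row.

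**Step 2 (Projection).** The target $\Theta_0$ is feasible in step 2 of the algorithm. By Step 1 and $\varepsilon(x)^2\le\lambda\tau(x)$,
$$\Psi(\widetilde\Theta-\Theta^{\rm L})\le\Psi(\Theta_0-\Theta^{\rm L})\le C\min(\bar\varepsilon^2,\lambda\tau).$$
Together with the operator norm constraint, this gives $\|\widetilde\Theta-\Theta_0\|_*\lesssim\bar\varepsilon$.

If $\tau\le c_0$ with $c_0$ small, the right side is below $\lambda$. The cap in $\Psi$ is then inactive, and $\|\widetilde\Theta-\Theta_0\|_{1,\infty}\lesssim\tau$. In this case, because both matrices are feasible,
$$\|(\widetilde\Theta-\Theta_0)Q\|_\infty\le2C_1\lambda+\|\widetilde\Theta-\Theta_0\|_{1,\infty}\|\widehat Q_{\mathcal B}-Q\|_\infty\lesssim\lambda. \tag{C.3}$$

**Step 3 (Initial residual).** Let $F=(\Theta_0-\widetilde\Theta)Q$. By Lemma C.1(a),
$$\|H_{\mathcal C_0}-\widetilde\Theta\widehat Q_{\mathcal C_0}-F\|_\infty\le C\lambda,$$
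where $C$ does not depend on $C_3$. So $F$ is feasible in step 3 for large $C_3$. Since $\|GA\|_*\le\|G\|_*\|A\|_{\rm op}$, we obtain $\|G_1\|_*\lesssim\bar\varepsilon$ and $\|G_1-F\|_\infty\lesssim\lambda$.

If $\tau\le c_0$, then (C.3) makes zero feasible as well. All $G_m$ then vanish and $\widehat\Theta=\widetilde\Theta$, which proves (iii).

**Step 4 (Iteration).** Let $\kappa=1-\eta\underline c\in(0,1)$, so that $\|I-\eta Q\|_{\rm op}\le\kappa$ for small $\eta$. Condition on $G_m$, normalize its rows, and apply (C.1) and Lemma A.1 on $\mathcal C_m$. Since $n_{\mathcal C_m}\gtrsim n/\bar m$, with probability at least $1-C/n$,
$$\|G_m(\widehat Q_{\mathcal C_m}-Q)\|_\infty\lesssim\|G_m\|_{2,\infty}\big(\bar m\mathbf d^2+\sqrt{\bar m}\,\lambda+\bar mL^4/n\big)\lesssim\bar m\lambda\|G_m\|_* .$$
This holds for all $m\le\bar m$ wp $\to1$.

We show by induction that $\|G_m\|_*\le\kappa^{m-1}\|G_1\|_*$. Suppose this holds at $m$. We have $\bar m\bar\varepsilon\to0$ and $\sup_mm^2\kappa^{m-1}<\infty$. Hence, for large $n$ and uniformly in $m$,
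$$\eta\|G_m(\widehat Q_{\mathcal C_m}-Q)\|_\infty\le\lambda/m^2 .$$
So $G_m(I-\eta Q)$ is feasible in step 4, which completes the induction. Summing the geometric series proves (i).

The same bound shows that $E_m=G_{m+1}-G_m(I-\eta Q)$ has $\|E_m\|_\infty\le2\lambda/m^2$. Telescoping gives
$$(\Theta_0-\widehat\Theta)Q=(F-G_1)+G_{\bar m+1}-\sum_{m\le\bar m}E_m .$$
For large $C_4$ we have $\kappa^{\bar m}\le\lambda$, and (ii) follows. ∎

### C.4. Proof of Theorem 4.2

In all three parts we may assume $R\le\min(c_0,1)$. In particular $\varrho\le\lambda$.

**Step 1 (Expansion).** Let $h_k=\widehat b_k-\beta_0$, and let $\chi_k$ be the vector $\chi$ of Lemma C.1 for $\mathcal T=\mathcal M_k$ and $b=\widehat b_k$. Define
$$B_k=(\Omega-\widehat\Omega_k)Qh_k+\widehat\Omega_k\chi_k .$$
This vector depends only on the data in $\mathcal W_k$. By Lemma C.3(i), Lemma C.1(b) applies on each half. It verifies the hypothesis on $\widehat\psi$ in Corollary B.3, and gives, uniformly in $j$,
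$$\mathsf t_j=S_j+\sqrt n\,(w_1B_{1j}+w_2B_{2j})/\sigma_j+o_P(L^{-1/2}). \tag{C.4}$$

**Step 2 (Two bounds on the bias).** By Hölder's inequality, the sup-norm of the first term of $B_k$ is at most
$$\min\big\{\|(\Omega-\widehat\Omega_k)Q\|_\infty\|h_k\|_1,\ \|\Omega-\widehat\Omega_k\|_{1,\infty}\|Qh_k\|_\infty\big\}.$$
By Lemma C.3(ii)–(iii), this is $O(\lambda\min(\tau_\beta,\tau_\Omega))$. Further, $\|\chi_k\|_2\lesssim\varrho$, $\|\widehat\Omega_k\|_{2,\infty}\lesssim1$, and $\|\widehat\Omega_k-\Omega\|_{\rm op}\lesssim L^2\bar\varepsilon$. Therefore, wp $\to1$,
$$\sqrt n\|B_k\|_\infty\le CR\sqrt L,\qquad \|B_k\|_2\lesssim L^2\bar\varepsilon^2+(1+L^2\bar\varepsilon)\lambda=o(1). \tag{C.5}$$
Parts (b) and (c) follow from (C.4), the first bound in (C.5), and Corollary B.3.

**Step 3 (The biased coordinates have small scores).** We turn to (a). Let $J_k=\{j:\sqrt n|B_{kj}|>1/L\}$. By (C.5), $|J_k|\le nL^2$ wp $\to1$. Put $\theta=(1+\vartheta)^{-1/2}$ and $\iota=(1-\theta)/5$. Then $\log|J_k|\le\theta^2L+2\log L$.

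Let $\mathcal N_k$ be the window $\mathcal W_k$ extended by the $q$ adjacent periods. Let $\mathcal D_k$ be the remaining periods, which form an interval. For large $n$ we have $|\mathcal N_k|\le2\phi T$. By martingale orthogonality and Lemma A.1,
$$\max_j\mathrm{Var}\,S_j(\mathcal N_k)\le C_0\phi,\qquad \|S(\mathcal N_k)\|_\infty\le C_0\sqrt{\phi L}+o(1)\quad\text{wp}\to1,$$
where $C_0$ does not depend on $\phi$. Choose $\phi$ with $C_0\phi\le1/2$ and $C_0\sqrt\phi\le\iota$. Then $\mathrm{Var}\,S_j(\mathcal D_k)\in[1/2,1]$ for all $j$.

Up to an error of $1/n$ in probability, the coupling makes $J_k$ independent of $S(\mathcal D_k)$. Lemma B.1 is uniform over rectangles, so we may condition on $J_k$ and use the Gaussian union bound:
$$\mathrm P\Big(\max_{j\in J_k}|S_j(\mathcal D_k)|>(\theta+\iota)\sqrt{2L}\Big)\le2L^2e^{\theta^2L-(\theta+\iota)^2L}+o(1)\to0 .$$
Let $J=J_1\cup J_2$. Since $S=S(\mathcal N_k)+S(\mathcal D_k)$, we have $\max_{j\in J}|S_j|\le(\theta+2\iota)\sqrt{2L}$ wp $\to1$.

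**Step 4 (Conclusion).** By (C.5), we can choose $c_*$ so small that the bias term in (C.4) is at most $\iota\sqrt{2L}$ in absolute value when $R\le c_*$. Then, wp $\to1$,
$$\max_{j\in J}\max(|S_j|,|\mathsf t_j|)\le(1-\iota)\sqrt{2L}.$$
Outside $J$, (C.4) gives $\max_{j\notin J}|\mathsf t_j-S_j|=o_P(L^{-1/2})$. By Lemmas B.1 and B.2, $\|S\|_\infty/\sqrt{2L}\to_P1$. So wp $\to1$ the maximum of $|S_j|$ is attained outside $J$, and hence so is the maximum of $|\mathsf t_j|$. It follows that $\|\mathsf t\|_\infty=\|S\|_\infty+o_P(L^{-1/2})$, and Corollary B.3 proves (a). ∎

### C.5. Proof of Theorem 4.3

Take $D=P\in\mathbb R^d$ and no unit effects. Let $X=(X_1,X_2)$ be uniform on $\{1,\dots,n^3\}\times[0,1)$. Under $P_0$, the variables $X$, $D\sim N(0,I)$ and $U\sim N(0,1)$ are independent, and $Y=D_1+U$. Thus $\beta_{01}=\sigma_1=1$. We construct two priors on $\mathcal P$ under which the law of the sample is within $o(1)$, in total variation, of its law under $P_0$.

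**Step 1 (Sparse alternatives).** Let $s=\lfloor\bar\tau/\lambda\rfloor-1\ge\bar\tau/(2\lambda)$. Let $\rho=c_1\lambda$, where $8c_1^2=\vartheta/(1+\vartheta)$. Take $s$ disjoint groups of $m=\lfloor(d-1)/s\rfloor$ indices in $\{2,\dots,d\}$. Let $u$ have the entry $\rho$ at one index of each group, chosen uniformly and independently, and zeros elsewhere. Put $x=\|u\|_2^2=s\rho^2$, which tends to zero.

Index $(Y-D_1,D)$ by $0,\dots,d$, and let $w\in\mathbb R^{d+1}$ have ones in positions $0$ and $1$ and zeros elsewhere. Under $P_u$ this vector is $N(0,I+A_u)$ with $A_u=wu'+uw'$, independently of $X$. Solving the normal equations gives
$$\beta_{01}=1-\frac x{1-x},\qquad \beta_{0j}=\frac{u_j}{1-x}\quad(j\ge2).$$
The matrices $Q$ and $\Omega$ equal the identity outside a block of size $s+1$, and $\|A_u\|_{\rm op}\to0$. So $P_u\in\mathcal P$, $\sigma_1\to1$, and $|\beta_{01}-1|\ge c_1^2\bar\tau\lambda/2$.

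For two draws $u,v$ we have $A_uA_v=(u'v)ww'+2uv'$. The product of the two one-observation likelihood ratios therefore has $P_0$-mean
$$\det(I-A_uA_v)^{-1/2}=(1-2u'v)^{-1}\le e^{4u'v}.$$
For independent draws, $u'v/\rho^2$ is binomial with parameters $(s,1/m)$. Hence the likelihood ratio of the mixture, for the full sample, has second moment at most
$$\big(1+d^{4c_1^2}/m\big)^s\le\exp\big(2s^2d^{4c_1^2-1}\big)\to1,$$
because $s^2\le nL\le Ld^{1/(1+\vartheta)}$. The total variation distance thus tends to zero.

**Step 2 (First-stage alternatives).** Draw shifts $g_1,\dots,g_{n^3}$ independently and uniformly from $[0,1)$. Put $\zeta(X)=\Phi^{-1}((X_2+g_{X_1})\bmod1)$, which is standard normal for every value of the shifts. Let
$$D=\mathbf d\,\zeta e_1+V,\qquad Y=-\mathbf l\,\zeta+\beta_{01}V_1+U,\qquad \beta_{01}=\frac{1+\mathbf d\mathbf l}{1-\mathbf d^2}.$$
Here $X$, $V$ and $U$ are independent, $V\sim N(0,\mathrm{diag}(1-\mathbf d^2,1,\dots,1))$, and $U$ is centered normal with variance $2-\mathbf l^2-\beta_{01}^2(1-\mathbf d^2)\to1$.

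This is model (2.1) with $\beta_0=\beta_{01}e_1$. The errors of the zero fits are $\mathbf d\zeta e_1$ and $-\mathbf l\zeta$, so each such law is in $\mathcal P$. Also $\sigma_1\to1$ and $\beta_{01}-1\ge\varrho$.

With probability at least $1-1/n$, the $n$ sampled values of $X_1$ are distinct. Given such controls, and averaging over the shifts, the values of $\zeta$ are i.i.d. standard normal. The pairs $(Y,D)$ are then i.i.d. centered Gaussian with $\mathrm{Var}\,D=I$, $\mathrm{Cov}(D,Y)=e_1$ and $\mathrm{Var}\,Y=2$, exactly as under $P_0$. The total variation distance is at most $1/n$.

**Step 3 (Conclusion).** Use the prior with the larger separation. Under it, $\beta_{01}$ takes a single value $\beta^\dagger$ with $|\beta^\dagger-1|\ge c_\vartheta\bar R\lambda$. Every event has the same probability under the mixture and under $P_0$, up to $o(1)$.

For (a), the simultaneous oracle property and Lemma B.2 imply $|\widehat\beta_1-\beta_{01}|\le2\lambda$ wp $\to1$. Under $P_0$, the estimator would then lie within $2\lambda$ of both $1$ and $\beta^\dagger$. This is impossible if $\bar R\ge C_\vartheta:=5/c_\vartheta$.

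For (b), uniform normality would make the probability of $\{\widehat\beta_1\le1\}$ equal to $1/2+o(1)$ under $P_0$ and to $\Phi(\sqrt n(1-\beta^\dagger))+o(1)$ under the mixture. This forces $\bar R\sqrt L\to0$. If $\bar R\sqrt L\to\infty$, then $\sqrt n|\beta^\dagger-1|\to\infty$, and a root-$n$ consistent estimator would distinguish the two laws.

For (c), the interval contains both $1$ and $\beta^\dagger$ with $P_0$-probability at least $1-2\alpha-o(1)$. ∎
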